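# A NOTE ON THE PROBABILITY THAT THE CHOI–BULGREN ESTIMATOR EXISTS

Claude

*Autonomous unpublished manuscript*

## Summary

Choi and Bulgren [2] defined a least squares estimator of a mixing distribution function (mixing d.f.) on an open parameter set. Henna [4] passed to a compact set so that the estimator exists. We will show that this change cannot be undone, even for large samples. Take the normal location family, a bounded open interval as the parameter set, and any true mixing d.f. whose support is infinite, however far it lies from the end points. Then the probability that the estimator exists has lower limit 0 and upper limit 1/2. The proof determines the number of jumps of the estimator on the closed interval to within a bounded error. If the mixing d.f. has an absolutely continuous part, this number is $(1/2+o_P(1))\log n/\log\log n$.

## 1. Definition of estimator $\hat G_n$ and the problem of existence

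Let $\Phi$ and $\phi$ be the standard normal d.f. and density, $\Phi_\theta(x)=\Phi(x-\theta)$, and $-\infty<a<b<\infty$. For a probability measure $\mu$ on $[a,b]$, identified with its d.f., put $P_\mu=\int\Phi_\theta\,d\mu(\theta)$. Let $X_1,X_2,\ldots$ be independent observations from $P=P_G$, and let $F_n$ be the empirical d.f. of the first $n$. We assume throughout that the support of $G$ is an infinite set. Put

$$S_n(\mu)=\int(P_\mu-F_n)^2dF_n=\frac1n\sum_{i=1}^n\Big\{P_\mu(X_{(i)})-\frac in\Big\}^2.\tag{1}$$

For a parameter set $R_1$, the estimator of [2] is a minimizer of (1) among the d.f.'s with at most $n$ jumps, all in $R_1$. In [2], $R_1$ is open. Henna [4] observed that existence had been left aside. He obtained existence and strong consistency for compact $R_1$, when the family is identifiable and continuous in each variable.

Let $A_n$ be the event that the estimator exists for $R_1=(a,b)$. If the support of $G$ is far from $a$ and $b$, experience with regular parametric models suggests that $\Pr(A_n)\to1$. We will prove instead that

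$$\liminf_{n\to\infty}\Pr(A_n)=0,\qquad\limsup_{n\to\infty}\Pr(A_n)=\frac12.\tag{2}$$

The full statement is the Theorem in Section 3. Finitely supported $G$ and unbounded $R_1$ are not treated here.

We know of no earlier result on $\Pr(A_n)$, or on the order of the number of jumps of this estimator. The closest work concerns maximum likelihood. That estimator is unique and has at most $n$ jumps (Lindsay [6]). Polyanskiy and Wu [7] proved the bound $O_P(\log n)$ for subgaussian $G$, and asked whether $O_P(\log n/\log\log n)$ holds on a compact interval. Han, Shen and Wu [3] take up this question and show, among other things, that the number of jumps is then $O_P(1)$ for finitely supported $G$. Other differences between finite and infinite support are given in [9].

The index and the extremal measures used below come from the classical theory of moment spaces [5], and Lemma 7 is modelled on its separation theorems. Projection on a moment space was used for normal mixtures by Wu and Yang [8]. Formula (4) is a weighted form of the isometry of Bargmann [1], and Lemma 5 adapts the three-term recurrence and the Christoffel–Darboux formula.

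We will often use the following consequence of Rolle's theorem.

**(Z)** If $t_1,\ldots,t_m$ are real, a non-zero real solution of $\prod_j(d/dx-t_j)f=0$ has at most $m-1$ real zeros, counted with multiplicity.

The first lemma is the analogue of Lindsay's result.

**Lemma 1.** With probability one, $S_n$ has a unique minimizer $\hat G_n$ among all d.f.'s on $[a,b]$, and $\hat G_n$ has at most $n$ jumps. Each jump point maximizes
$$\Gamma(\theta)=\int(F_n-P_{\hat G_n})\Phi_\theta\,dF_n$$
over $[a,b]$. The event $A_n$ occurs if and only if neither $a$ nor $b$ is a jump point of $\hat G_n$.

**Proof.** The $X_i$ are distinct with probability one. A minimizer exists by compactness, and its fitted values at the $X_i$ are unique by strict convexity. So $\Gamma$ is the same for all minimizers. Differentiating $S_n$ towards point masses shows that every minimizer is supported by the maximum points of $\Gamma$.

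By (Z) and Rolle's theorem, a non-trivial combination of the functions $1,\Phi(X_1-\theta),\ldots,\Phi(X_n-\theta)$ has at most $n$ zeros. The coefficient of $\Phi(X_{(n)}-\theta)$ in $\Gamma$ is positive, so $\Gamma$ has at most $n$ maximum points. The same bound on zeros shows that the fitted values determine the weights at these points.

Moving jumps slightly inwards shows that the infimum for $R_1=(a,b)$ equals $S_n(\hat G_n)$. The last assertion now follows from uniqueness. ∎

A *node set* is a finite multiset $s=\{s_1,\ldots,s_m\}$ in $[a,b]$. We write $|s|=m$ and $\omega_s(z)=\prod_j(z-s_j)$. Counts and unions always take account of multiplicity. We call $s$ *definite*, with sign $\epsilon(s)=\pm1$, if $\epsilon(s)\omega_s\ge0$ on $[a,b]$.

For finitely supported $\mu$, let $s(\mu)$ contain each jump point in $(a,b)$ twice and each jump point in $\{a,b\}$ once. This node set is definite, and its sign is $-1$ exactly when $b$ is a jump point. We call $|s(\mu)|$ the *index* of $\mu$. With $\hat s=s(\hat G_n)$, $\iota_n=|\hat s|$ and $\epsilon_n=\epsilon(\hat s)$, Lemma 1 gives

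$$A_n=\{\iota_n\text{ is even and }\epsilon_n=1\}.\tag{3}$$

The idea of the proof is as follows. The widths of the set of mixtures in successive orthogonal directions decrease much faster than the sampling errors in those directions. So the first direction in which the error exceeds the width is almost non-random. Its number is $\iota_n$, and the sign of the error in that direction decides $\epsilon_n$.

## 2. Spaces spanned by normal densities and size of the sampling error

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $a,b,G$, and on the number $M$ below where it occurs. They never depend on the nodes. "Large" means larger than such a constant.

Put $L=\max(1,|a|,|b|)$ and $p=P'$. Then $p'/p=-x+\gamma(x)$, where the posterior mean $\gamma$ satisfies $|\gamma|\le L$. Also $(1+x^2)\phi^2\le Cp$. Let $\langle\ ,\ \rangle$ and $\|\ \|$ refer to $\mathcal H=L^2(p\,dx)$. For $h\in\mathcal H$, define the entire function
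$$\psi_h(z)=\int h(x)\phi(x-z)p(x)\,dx.$$

For a node set $t$, let $D_t$ be spanned by the functions $\partial_\theta^j\phi(\cdot-\theta)$, where $\theta\in t$ and $j$ is less than the multiplicity of $\theta$. Then $\dim D_t=|t|$, and $h\perp D_t$ if and only if $\psi_h/\omega_t$ is entire.

For a node set $s$, let $E_s$ be spanned by the divided differences $\Phi[s_1,\ldots,s_j]$, $2\le j\le|s|$, of the map $\theta\mapsto\Phi_\theta$. Then $\dim E_s=|s|-1$, and $h\perp E_s$ if and only if $\theta\mapsto\langle h,\Phi_\theta-\Phi_{s_1}\rangle$ vanishes on $s$. The derivative of this function is $-\psi_h$. Let $Q_s$ be the orthogonal projection on $E_s$, and $Q_s^\perp=1-Q_s$. These depend continuously on $s$.

**Lemma 2.** Let $|t|=m$ be large and $h\perp D_t$.

(i) $|\psi_h(z)|\le e^{-m}\|h\|$ for $|z|\le\sqrt m/5$.

(ii) Let $R$ be a rational function such that $R\omega_t$ is a polynomial, $|R|\le K$ on $|z|=2L$, and $R(z)=O(|z|^{-j})$ at infinity, where $1\le j\le4$. Then $R\psi_h=\psi_g$ for some $g$ with $\|g\|\le CKm^{-j/2}\|h\|$.

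**Proof.** For $z=\alpha+i\beta$, put $W(z)=\int|\phi(x-z)|^2p\,dx=e^{\beta^2}W(\alpha)$. We have $ce^{-2\alpha^2}\le W(\alpha)\le\min(1,Ce^{-c\alpha^2})$ and $|\psi_h|\le W^{1/2}\|h\|$. Apply the maximum principle to $\psi_h/\omega_t$ on $|z|\le\sqrt m$. For $|z|\le\sqrt m/5$ it gives
$$|\psi_h(z)|\le\Big(\frac{\sqrt m/5+L}{\sqrt m-L}\Big)^me^{m/2}\|h\|,$$
which proves (i).

Next, $q_\alpha(x)=\phi(x-\alpha)^2p(x)/W(\alpha)$ is a probability density with logarithmic derivative $-3y+\gamma(x)$, where $y=x-2\alpha/3$. So it lies between $ce^{-3y^2/2-L|y|}$ and $Ce^{-3y^2/2+L|y|}$, and $c\le\int q_\alpha(x)\,d\alpha\le C$. Plancherel's theorem in $\beta$ gives, for every $f\in\mathcal H$,

$$c\|f\|^2\le\iint\frac{|\psi_f|^2}{W}\,d\alpha\,d\beta=2\pi\iint|f|^2p\,q_\alpha\,d\alpha\,dx\le C\|f\|^2.\tag{4}$$

If $\psi_f(\tau)=0$ and $\tau\in[a,b]$, define $f_1$ by
$$f_1(x)p(x)\phi(x-\tau)=\int_x^\infty f(y)p(y)\phi(y-\tau)\,dy=-\int_{-\infty}^xf(y)p(y)\phi(y-\tau)\,dy.$$
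The function $w=\sqrt p\,\phi(\cdot-\tau)$ satisfies $w(y)\le Ce^{-|y-x|}w(x)$ when $0\le x\le y$ or $y\le x\le0$. Hence $f_1\in\mathcal H$ by Young's inequality. Integration by parts gives $\psi_{f_1}=\psi_f/(z-\tau)$. Repeating this and expanding $R$ in partial fractions, we obtain $g\in\mathcal H$ with $\psi_g=R\psi_h$.

By the maximum principle, $|R(z)|\le K(2L/|z|)^j$ for $|z|\ge2L$. So $|\psi_g|\le CKm^{-j/2}|\psi_h|$ for $|z|\ge\sqrt m/5$. In the remaining disc, (i) and the maximum principle give $|\psi_g|\le CKm^{-j/2}e^{-m}\|h\|$, while $1/W\le Ce^{2m/25}$. Now (ii) follows from (4). ∎

Given a sequence $t_1,t_2,\ldots$ in $[a,b]$, put $t^m=\{t_1,\ldots,t_m\}$ and $D_m=D_{t^m}$. Let $\Pi_m$ be the projection on $D_m$, and $e_m$ a real unit vector in $D_m\ominus D_{m-1}$. Two node sets are called *$M$-close* if their numbers of points in $(-\infty,x]$ differ by at most $M$ for every $x$.

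**Lemma 3.** Let $m$ be large, $|s|=m+1$, and let $s$ be $M$-close to $t^m$. Then $\|Q_s-\Pi_m\|\le Cm^{-1/2}$, and for $f\in\mathcal H$
$$\|(Q_s-\Pi_m)f\|\le Cm^{-1/2}\{|\langle f,e_m\rangle|+|\langle f,e_{m+1}\rangle|\}+Cm^{-1}\|f\|.$$

**Proof.** We show first that, for any $s'$ which is $(M+2)$-close to $t^l$, with $l$ large,

$$\|\Pi_lQ_{s'}^\perp\|\le Cl^{-(j+1)/2}\quad\text{if }|s'|=l+1+j,\ j\in\{0,1\}.\tag{5}$$

Let $h\perp E_{s'}$ be real. By Rolle's theorem, $h\perp D_r$ for some $r$ of size $l+j$ which is 1-close to $s'$. Integrate by parts against the difference of the counting functions of $r$ and $t^l$. This shows that $|\omega_{t^l}/\omega_r|\le C$ on $|z|=2L$, and that $\kappa=\sum_i r_i-\sum_{i\le l}t_i$ satisfies $|\kappa|\le C$.

Put $q=1$ if $j=0$, and $q=z-\kappa$ if $j=1$. Then $R=1-q\omega_{t^l}/\omega_r$ is $O(|z|^{-j-1})$. Lemma 2 gives $g$ with $\psi_g=R\psi_h$ and $\|g\|\le Cl^{-(j+1)/2}\|h\|$. Since $h-g\perp D_l$, (5) follows.

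For subspaces of the same finite dimension, $\|Q_s-\Pi_m\|=\|\Pi_mQ_s^\perp\|$. This gives the first assertion. Now put $s'=s\cup\{a\}$, so that likewise $\|Q_{s'}-\Pi_{m+1}\|\le Cm^{-1/2}$. For a unit vector $h\perp D_{m+1}$,
$$0=\Pi_mh=\Pi_mQ_sh+\Pi_mQ_s^\perp Q_{s'}h+\Pi_mQ_{s'}^\perp h.$$
The last two terms have norm at most $C/m$, and $\|\Pi_mQ_sh\|\ge\|Q_sh\|/2$. So $\|Q_s\Pi_{m+1}^\perp\|\le C/m$. Also $\|Q_s^\perp\Pi_{m-1}\|\le C/m$ by (5). Thus $Q_s-\Pi_m$ has norm at most $C/m$ on the orthogonal complement of $\{e_m,e_{m+1}\}$. ∎

**Lemma 4.** Let $|s|=m$ be large and $u\in E_s$. Write $u'=\phi f$, and put
$$c_j=\Big(\prod_{i\le j}(d/dx-s_i)f\Big)(0),\qquad B=\max_{0\le j<m}m^{-j/2}|c_j|.$$
Then $B$, $\int|u'|\,dx$ and $\sup_{|\mathrm{Im}\,z|\le\sqrt m}|u(z)|$ are all at most $e^{Cm}\|u\|$.

**Proof.** We have $\omega_s(d/dx)f=0$. Hence $f(z)$ is the sum over $j<m$ of $c_j$ times the divided difference of $\theta\mapsto e^{\theta z}$ at $s_1,\ldots,s_{j+1}$. That divided difference has modulus at most $|z|^je^{L|z|}/j!$, so $|f(z)|\le Be^{(L+\sqrt m)|z|}$. Since $u$ tends to zero at both ends of each horizontal line, integration gives
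$$\int|u'|\,dx\le e^{Cm}B,\qquad|u(z)|\le e^{Cm}B\quad(|\mathrm{Im}\,z|\le4\sqrt m).$$

It remains to bound $B$. The function $y\mapsto\int|(u\phi)(x+iy)|^2dx$ is log-convex, by Plancherel's theorem and Hölder's inequality. It is at most $C\|u\|^2$ at $0$, and at most $e^{Cm}B^2$ at $\pm4\sqrt m$. So it is at most $e^{Cm}B\|u\|$ for $|y|\le2\sqrt m$.

The mean value property and Cauchy's inequality now give $K:=\max_{|z|\le\sqrt m}|f|\le e^{Cm}(B\|u\|)^{1/2}$. Finally $|f^{(l)}(0)|\le l!\,m^{-l/2}K\le m^{l/2}K$ for $l\le m$, so $|c_j|\le(L+\sqrt m)^jK$. Hence $B\le e^{Cm}(B\|u\|)^{1/2}$. ∎

Put $\xi=\sqrt n(F_n-P)$, $\xi_m=\langle\xi,e_m\rangle$ and $U_m(x)=\int_x^\infty e_mp$. Then

$$\xi_m=n^{-1/2}\sum_{i=1}^n\{U_m(X_i)-\mathrm EU_m(X_i)\},\qquad|U_m|\le1.\tag{6}$$

Let $\sigma_m^2$ be the variance of $U_m(X_1)$.

**Lemma 5.** For large $m$, $\ cm^{-5/6}\le\sigma_m\le Cm^{-2/3}$.

**Proof.** *Step 1.* Let $x$ also denote multiplication by $x$. We show that

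$$\|\Pi_{m+j}^\perp\,x\,\Pi_m\|\le Cm^{(1-j)/2}\qquad(1\le j\le3).\tag{7}$$

Let $h\perp D_{m+j}$. We have $\int h(x)\,x\,\phi(x-z)p(x)\,dx=z\psi_h+\psi_h'$. Put
$$q(z)=\prod_{l=1}^j(z-t_{m+l}),\qquad R(z)=\frac1{q(z)}\sum_{i\le m}\frac{q(t_i)}{z-t_i}.$$
Writing $\psi_h=\omega_{t^m}q\chi$ with $\chi$ entire, we see that $z\psi_h+\psi_h'-R\psi_h$ is an entire multiple of $\omega_{t^m}$. So $\langle h,xu\rangle=\langle g,u\rangle$ for $u\in D_m$, where $\psi_g=R\psi_h$. Lemma 2, with $K=Cm$ and exponent $j+1$, gives (7).

Put $\beta_m=\langle xe_m,e_{m+1}\rangle$. The signs of the $e_m$ do not affect the lemma, so in this proof we take all $\beta_m\ge0$. Write $u\otimes w$ for the operator $f\mapsto\langle f,w\rangle u$, and put $w_j=\Pi_mxe_{m+j}$. By (7),

$$T:=\Pi_m^\perp x\Pi_m=\sum_{j=1}^3e_{m+j}\otimes w_j+T_0,\qquad\|T_0\|\le C/m,\tag{8}$$

and $w_1-\beta_me_m$, $w_2$, $w_3$ have bounded norms. Since $T_0$ has rank at most $m$, the operator $T-\beta_me_{m+1}\otimes e_m$ has bounded trace norm.

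*Step 2.* The operator $\mathcal B=d/dx+x$ satisfies $(\mathcal B-t_m)D_m\subset D_{m-1}$ and $\mathcal Bx-x\mathcal B=1$. Its formal adjoint in $\mathcal H$ is $3x-\gamma-\mathcal B$. Hence $2t_m=\langle(3x-\gamma)e_m,e_m\rangle$, and $|\langle xe_m,e_m\rangle|\le L$.

Take the trace of the commutation relation over $D_m$. Since $\mathcal B$ leaves $D_m$ invariant,
$$m=\mathrm{tr}(\Pi_m\mathcal BT)=\mathrm{tr}\{\Pi_m(3x-\gamma)T\}=3\,\mathrm{tr}(T^*T)-\mathrm{tr}(\Pi_m\gamma T)=3\beta_m^2+O(\beta_m+1).$$
So $\beta_m=\sqrt{m/3}+O(1)$. Together with (7), this gives
$$\|xe_m-\sqrt{m/3}\,(e_{m+1}+e_{m-1})\|\le C.$$

The functions $\sqrt p$ and $x\sqrt p$ are bounded. Hence $\|\sqrt p\,(e_{m+1}+e_{m-1})\|\le Cm^{-1/2}$, and so $\|\sqrt p\,(e_m-(-1)^le_{m+2l})\|\le Clm^{-1/2}$. Average over $0\le l<N=\lceil m^{1/3}\rceil$ and use orthonormality. We obtain

$$\Big\{\int(e_mp)^2dx\Big\}^{1/2}=\|\sqrt p\,e_m\|\le CN^{-1/2}+CNm^{-1/2}\le Cm^{-1/6}.\tag{9}$$

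*Step 3.* On the real line $\psi_{e_m}=(e_mp)*\phi$. Lemma 2(i) and the bound $|\psi_{e_m}(\theta)|\le Ce^{-c\theta^2}$ give $\int|\psi_{e_m}|\le e^{-2c_0m}$ for some constant $c_0>0$. So the Fourier transform of $e_mp$ has modulus at most $e^{-c_0m}$ at frequencies $|y|\le\sqrt{2c_0m}$.

The part of $e_mp$ with these frequencies is therefore bounded by $C\sqrt m\,e^{-c_0m}$. Its primitive, evaluated at $X_1$, has standard deviation of at most the same order. By (9), the remaining part has a primitive whose norm in $L^2(dx)$ is at most $Cm^{-1/2}m^{-1/6}$. Since $p$ is bounded, $\sigma_m\le Cm^{-2/3}$.

*Step 4.* Put $g_y(x)=\phi(x)e^{iyx}$ and $\Lambda(y)=\|\Pi_mg_y\|^2$. By Lemma 2(i), $\Lambda(0)\ge\|\phi\|^2-e^{-2m}$. For $u\in D_m\subset E_{t^m\cup t^m}$, move the path of $\int u\phi p\,e^{-iyx}dx$ to $\mathrm{Im}\,x=-\sqrt m$. Lemma 4 gives $|\langle u,g_y\rangle|\le e^{Cm-y\sqrt m}\|u\|$. So $\Lambda(Y)\le e^{-m}$ for some $Y=C\sqrt m$.

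Since $\langle\Pi_mg_y,x\Pi_mg_y\rangle$ is real, $|\Lambda'(y)|\le2|\langle g_y,Tg_y\rangle|$. By (8),
$$c\le\sum_{j=1}^3\int_0^Y|\langle g_y,e_{m+j}\rangle|\,|\langle g_y,w_j\rangle|\,dy+Cm^{-1/2}.$$
Plancherel's theorem gives $\int|\langle g_y,h\rangle|^2dy\le\|\sqrt p\,h\|^2$. By (9) and the Schwarz inequality, the terms $j=2,3$ are $O(m^{-1/6})$. Also $\|\sqrt p\,w_1\|\le Cm^{1/3}$. Hence
$$\int_0^Y|\langle g_y,e_{m+1}\rangle|^2dy\ge cm^{-2/3}.$$
On the other hand,
$$\langle g_y,e_{m+1}\rangle=\int\{U_{m+1}(x)-\mathrm EU_{m+1}(X_1)\}(iy-x)\phi(x)e^{iyx}dx.$$
By Plancherel's theorem and $(1+x^2)\phi^2\le Cp$, the preceding integral over $[0,Y]$ is at most $Cm\sigma_{m+1}^2$. This gives the lower bound. ∎

## 3. Index of $\hat G_n$ and probability of existence

Let $v_s(\theta)$ be the unit vector in the direction of $Q_s^\perp\Phi[s,\theta]$, and put $v_s=v_s(a)$. The vector $v_s(\theta)$ spans $E_{s\cup\{\theta\}}\ominus E_s$ and is continuous in $(s,\theta)$. Newton's interpolation formula gives

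$$Q_s^\perp(\Phi_\theta-\Phi_{s_1})=\mathrm{sgn}\,\omega_s(\theta)\;d_s(\theta)\,v_s(\theta),\qquad d_s(\theta)=|\omega_s(\theta)|\,\|Q_s^\perp\Phi[s,\theta]\|.\tag{10}$$

Thus $d_s(\theta)$ is the distance from $\Phi_\theta$ to the affine space $\Phi_{s_1}+E_s$.

Let $|s|=m$ be large. By Lemma 3, every $Q_{s\cup\{\theta\}}$ is within $Cm^{-1/2}$ of the projection on $D_s$. Continuity fixes the signs of the $v_s(\theta)$, so for $\theta,\tau\in[a,b]$

$$\|v_s(\theta)-v_s(\tau)\|\le Cm^{-1/2},\qquad d_{s\cup\{\tau\}}(\theta)\le Cm^{-1/2}d_s(\theta).\tag{11}$$

Suppose that $\lambda$ is a signed measure with $\epsilon\,\omega_s\,d\lambda\ge0$, where $\epsilon=\pm1$, and put $f=\int(\Phi_\theta-\Phi_{s_1})\,d\lambda$. By (10) and (11),

$$\tfrac12\int d_s\,d|\lambda|\le\epsilon\langle f,v_s\rangle\le\|Q_s^\perp f\|\le\int d_s\,d|\lambda|.\tag{12}$$

In particular, for definite $s$ and probability measures $\mu,\nu$,

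$$\int d_s\,d\mu\le2\int d_s\,d\nu+2\|P_\mu-P_\nu\|.\tag{13}$$

We now define
$$\rho_m=\min\Big\{\int d_s\,dG:\ s\text{ definite},\ |s|=m\Big\},\qquad N_m=\frac1{m\rho_m^2}.$$
The minimum is attained by compactness. It is positive because the support of $G$ is infinite. Adding the node $a$ and using (11), we get for large $m$

$$\rho_{m+1}\le Cm^{-1/2}\rho_m,\qquad N_{m+1}\ge cmN_m.\tag{14}$$

For large $n$, define $k=k_n$ by $N_{k-1}<n\le N_k$. Then $k\to\infty$, and

$$\sqrt n\,\rho_k\le k^{-1/2}<\sqrt n\,\rho_{k-1},\qquad k\le(1+o(1))\frac{\log n}{\log\log n}.\tag{15}$$

**Lemma 6.** For large $m$, there is a probability measure $\nu_m$ on $[a,b]$ of index at most $m$ with $\|P_{\nu_m}-P\|\le3\rho_m$.

**Proof.** Let $s$ attain $\rho_m$. Among the probability measures $\nu$ with $Q_s(P_\nu-P)=0$, choose one which minimizes $\epsilon(s)\langle P_\nu,v_s\rangle$. Since $G$ is one of them, (12) gives $\|Q_s^\perp(P_\nu-\Phi_{s_1})\|\le2\rho_m$. Also $\|Q_s^\perp(P-\Phi_{s_1})\|\le\rho_m$. Hence $\|P_\nu-P\|\le3\rho_m$.

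Project all the mixtures $P_\mu$ on the real space $E_{s\cup\{a\}}$. The projection of $P_\nu$ is a boundary point of the resulting convex set. So there is a real $u\ne0$ in this space such that every support point of $\nu$ minimizes $\langle u,\Phi_\theta\rangle$ on $[a,b]$.

By (Z), $u'$ has at most $m$ zeros. Since $u(\pm\infty)=0$, the number $l$ of sign changes of $u$ is at most $m-1$. Suppose that $\psi_u$ had $l+1$ distinct real zeros $z_j$. By (Z), some non-zero combination of the $\phi(\cdot-z_j)$ would change sign exactly where $u$ does, and yet be orthogonal to $u$. This is impossible, so $\psi_u$ has at most $m-1$ distinct real zeros.

But $\psi_u$ vanishes at each support point of $\nu$ in $(a,b)$, and somewhere between any two support points. So the support is finite and $|s(\nu)|\le m$. ∎

**Lemma 7.** Let $\mu,\nu$ be finitely supported, with $\|P_\mu-P\|\le\delta$ and $\|P_\nu-P\|\le\delta$. If $l$ is large and $10\delta<\rho_l$, then for every interval $J\subset[a,b]$
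$$|s(\mu)\cap J|+|s(\nu)\setminus J|\ge l-3.$$

**Proof.** Assume the contrary, and let $x_1,x_2$ be the end points of $J$. Add copies of $a$ to $(s(\mu)\cap J)\cup(s(\nu)\setminus J)$ to obtain a definite node set of size $l-4$. Add $x_1,x_2$ to this to obtain $s$, and add them once more to obtain a definite $s'$ of size $l$.

Away from the nodes of $s$, the measure $\lambda=\mu-\nu$ equals $-\nu$ on $J$ and $\mu$ outside $J$. The polynomial $\omega_s$ has one sign on $J$ and the other sign outside. So (12) applies, and
$$\int d_{s'}\,d\nu\le\int d_s\,d|\lambda|\le2\|P_\mu-P_\nu\|\le4\delta.$$
By (13), $\rho_l\le\int d_{s'}\,dG\le10\delta$, which is a contradiction. ∎

The next lemma transfers the conditions for a minimum from $L^2(dF_n)$ to $\mathcal H$. Its first step is a quantitative form of Lemma 2 of [4]. Put $\Delta=\sqrt n(P_{\hat G_n}-P)$.

**Lemma 8.** We have $\|\Delta\|=O_P(1)$. Uniformly over $s\subset\hat s$ with $|s|\le k+2$,
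$$\|Q_s(\xi-\Delta)\|=O_P(n^{-1/5}).$$
On the event $\{\iota_n\le k+1\}$ we also have $\epsilon_n\langle\xi-\Delta,v_{\hat s}\rangle\le O_P(n^{-1/5})$.

**Proof.** Put $Z=F_n-P$ and $H=P_{\hat G_n}-P$. We have $\sup|Z|=O_P(n^{-1/2})$ and $S_n(\hat G_n)\le S_n(G)=O_P(n^{-1})$.

If one residual in (1) has modulus $\delta$, then by monotonicity at least $n\delta/2$ residuals have modulus at least $\delta/2$. Hence $\sup|P_\mu-F_n|\le2S_n(\mu)^{1/3}+1/n$, and $\sup|H|=O_P(n^{-1/3})$.

The Landau–Kolmogorov inequality $\sup|H'|\le C(\sup|H|)^{5/6}(\sup|H^{(6)}|)^{1/6}$ gives $\sup|H'|=O_P(n^{-5/18})$. Since $|H'|\le Ce^{-x^2/4}$, it follows that $\int|H'|=O_P(n^{-1/4})$. For smooth $f$ we have $|\int f\,dZ|\le\sup|Z|\int|f'|$. Therefore
$$\|H\|^2\le\int H^2dF_n+O_P(n^{-1/2-1/3-1/4})=O_P(n^{-1}).$$

Let $u$ be a unit vector in any $E_s$ with $|s|\le k+2$. By Lemma 4 and (15), $\sup|u|+\int|u'|\le e^{Ck}=n^{o(1)}$. So $\int Hu\,dZ=O_P(n^{-3/4+o(1)})$. The identity $2Z\,dZ=d(Z^2)+n^{-1}dF_n$ gives $\int Zu\,dZ=O_P(n^{-1+o(1)})$. Thus, uniformly in $s$ and $u$,
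$$\langle\xi-\Delta,u\rangle=\int(\xi-\Delta)\bar u\,dF_n+O_P(n^{-1/5}).$$
By Lemma 1, the last integral vanishes for $u\in E_{\hat s}$. By Lemma 1 and (10), it is non-positive for $u=\epsilon_nv_{\hat s}(\theta)$ when $\theta\notin\hat s$, and so for all $\theta$ by continuity. ∎

Let $\mathcal W$ be the set of $n$ with $N_{k-1}<n\le k^{1/4}N_{k-1}$, where $k=k_n$. By (14), $k_n$ takes every large integer value on $\mathcal W$.

**Theorem.** Consider the normal location family on a bounded interval $[a,b]$, and assume that the support of $G$ is infinite. Then the following hold as $n\to\infty$.

(i) $\Pr(\iota_n\in\{k_n,k_n+1\})\to1$, and $\Pr(A_n)\le1/2+o(1)$.

(ii) Along $\mathcal W$, $\Pr(\iota_n=k_n)\to1$. For even $k_n$, the events that $\hat G_n$ jumps at neither end point and at both end points each have probability tending to $1/2$. For odd $k_n$, the same is true of the events that it jumps at $a$ but not $b$, and at $b$ but not $a$.

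(iii) The relations (2) hold. With probability one, the estimator for $R_1=(a,b)$ exists for infinitely many $n$ and fails to exist for infinitely many $n$.

(iv) The number of jumps of $\hat G_n$ is at most $(1/2+o_P(1))\log n/\log\log n$. Equality holds if $G$ has a non-zero absolutely continuous part.

**Proof.** Take $\ell=k$ for (i), and $\ell=k-1$ with $n\in\mathcal W$ for (ii). In both cases

$$\sqrt n\,\rho_\ell\le Ck^{-3/8}.\tag{16}$$

Let $s^*=s(\nu_\ell)$, with $\nu_\ell$ from Lemma 6. Let $t_1,t_2,\ldots$ list the points of $s^*$, followed by $a,a,\ldots$. This sequence depends on $n$ but is not random. We use the corresponding $\Pi_m$, $e_m$ and $\xi_m$.

Suppose that $m-k$ stays bounded. By (6), Lemma 5 and the Berry–Esseen theorem, $\xi_m/\sigma_m$ is asymptotically standard normal, since $\sigma_m\sqrt n\to\infty$. Consequently

$$\xi_m=O_P(k^{-2/3}),\qquad k^{7/8}|\xi_m|\to\infty\text{ in probability},\qquad\Pr(\xi_m<0)\to\tfrac12.\tag{17}$$

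*Step 1: location of the nodes.* By (14) and (15), $\sqrt n\,\rho_{k-3}\ge c\sqrt k$. Lemma 7 with $l=k-3$ and $\mu=\nu=\nu_\ell$ shows that $k-6\le|s^*|\le k$. By Lemma 8 and (16), it also applies to $\mu=\hat G_n$, $\nu=\nu_\ell$ with probability tending to one. We work on this event from now on. Then
$$\iota_n\ge k-6,\qquad|\hat s\cap J|\ge|s^*\cap J|-6\quad\text{for every interval }J.$$
The function
$$x\mapsto\min_{y\le x}\{|s^*\cap(-\infty,y]|+|\hat s\cap(y,x]|\}$$
is non-decreasing, and its increments do not exceed those of the counting function of $\hat s$. So it counts a sub-multiset of $\hat s$, which is 6-close to $s^*$ by the last inequality.

Call a node set *near* if it is 30-close to $t^k$. By adding or removing at most 14 points, we find a near sub-multiset of $\hat s$ of each size from $k-6$ to $\min(\iota_n,k+2)$. In particular, $\hat s$ itself is near if $\iota_n\le k+2$.

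Lemma 3, (17) and $\|\xi\|=O_P(1)$ give, uniformly over near $s$ of size $m$,

$$\|(Q_s-\Pi_{m-1})\xi\|+\|(Q_{s\cup\{a\}}-\Pi_m)\xi\|=O_P(k^{-1}).\tag{18}$$

Lemma 3 also shows that $v_s$ is within $Ck^{-1/2}$ of $e_m$ or of $-e_m$. The near node sets of size $m$, written as ordered vectors, form a convex set, because closeness amounts to upper and lower bounds on the coordinates. By continuity, the sign is the same for all of them. We choose the sign of $e_m$, non-randomly, so that it is positive. Subtracting the two projections in (18), we get, uniformly over near $s$ of size $m$,

$$\langle\xi,v_s\rangle=\xi_m+O_P(k^{-1}).\tag{19}$$

*Step 2: the lower bound for $\iota_n$, and the sign.* Let $k-6\le m\le k+1$, and consider the event $\{\iota_n=m\}$. Since $P_{\hat G_n}\in\Phi_{\hat s_1}+E_{\hat s}$, (12) gives
$$-\epsilon_n\langle\Delta,v_{\hat s}\rangle=\sqrt n\,\epsilon_n\langle P-\Phi_{\hat s_1},v_{\hat s}\rangle\ge\tfrac12\sqrt n\,\rho_m.$$
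By Lemma 8 and (19), on this event
$$\epsilon_n\xi_m\le-\tfrac12\sqrt n\,\rho_m+O_P(k^{-1}).$$
For $m<k$ we have $\sqrt n\,\rho_m>k^{-1/2}$, so the event has probability $o(1)$ by (17). For $m\in\{k,k+1\}$, the same inequality and (17) give

$$\Pr(\iota_n=m,\ \epsilon_n\ne-\mathrm{sgn}\,\xi_m)\to0.\tag{20}$$

*Step 3: the upper bound for $\iota_n$.* Put $m=\ell+1$. The node set $t^\ell$ is definite and contains the support of $\nu_\ell$. So (13), (16) and Lemmas 6 and 8 give
$$\sqrt n\int d_{t^\ell}\,dG\le Ck^{-3/8},\qquad\sqrt n\int d_{t^\ell}\,d\hat G_n=O_P(1).$$
Let $r$ be either $t^\ell\cup\{a\}$ or $t^\ell\cup\{b\}$. Both are near and definite, and their signs are opposite. By (11) and (12),

$$\epsilon(r)\langle\Delta,v_r\rangle\ge-Ck^{-7/8},\qquad\|Q_r^\perp\Delta\|=O_P(k^{-1/2}).\tag{21}$$

On the event $\{\iota_n>m\}$, take a near $s\subset\hat s$ of size $m+1$. By Lemma 3, $\|Q_s-Q_{r\cup\{a\}}\|\le Ck^{-1/2}$. Hence $\|Q_s^\perp v_r\|\le Ck^{-1/2}$ and $\|Q_s^\perp\Delta\|=O_P(k^{-1/2})$. Using these bounds, and then Lemma 8, (18) and (19), we obtain
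$$\begin{aligned}\langle\Delta,v_r\rangle&=\langle Q_s\Delta,v_r\rangle+O_P(k^{-1})=\langle Q_s\xi,v_r\rangle+O_P(k^{-1})\\&=\langle Q_{r\cup\{a\}}\xi,v_r\rangle+O_P(k^{-1})=\xi_m+O_P(k^{-1}).\end{aligned}$$
The two choices of $r$ in (21) now give $|\xi_m|\le Ck^{-7/8}+O_P(k^{-1})$ on $\{\iota_n>m\}$. By (17), this event has probability $o(1)$.

*Step 4: conclusion.* Steps 2 and 3 show that $\Pr(k\le\iota_n\le\ell+1)\to1$.

Take $\ell=k$, and let $m$ be the even member of $\{k,k+1\}$. By (3), (17) and (20), $\Pr(A_n)\le\Pr(\xi_m<0)+o(1)=1/2+o(1)$. This proves (i).

Take $\ell=k-1$ and $n\in\mathcal W$. Then $\Pr(\iota_n=k)\to1$, and $\Pr(\epsilon_n=1)\to1/2$ by (17) and (20). The parity of $\iota_n$ and the sign $\epsilon_n$ determine which end points are jump points. This proves (ii).

The relations (2) follow from (i) and (ii). They imply that $A_n$ fails infinitely often with probability one, and that $A_n$ occurs infinitely often with probability at least $1/2$. The latter event is invariant under finite permutations of the $X_i$, so it has probability one by the Hewitt–Savage law. This proves (iii).

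The number of jumps lies between $\iota_n/2$ and $\iota_n/2+1$. So the upper bound in (iv) follows from (i) and (15).

For the lower bound, let $|s|=m$ and apply Lemma 4 to $u=Q_s^\perp\Phi[s,\theta]\in E_{s\cup\{\theta\}}$. Here $\omega_s(d/dx)f=e^{\theta x-\theta^2/2}$, so $c_m=e^{-\theta^2/2}$. By (10),
$$d_s(\theta)\ge e^{-Cm}m^{-m/2}|\omega_s(\theta)|.$$
If $G$ has a non-zero absolutely continuous part, then $dG\ge c\,d\theta$ on a set $V$ of positive Lebesgue measure. The integral $\int_V\log|\theta-\tau|\,d\theta$ is bounded below uniformly in $\tau$, so Jensen's inequality gives $\int|\omega_s|\,dG\ge e^{-Cm}$. Hence $\rho_m\ge e^{-Cm}m^{-m/2}$, and
$$\log n\le\log N_k\le k\log k+Ck.$$
Thus $k\ge(1-o(1))\log n/\log\log n$, which completes the proof of (iv). ∎
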